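# Design-free Online Learning for Curved Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayo, Hadiji and van Erven (2022) showed that, for the common curved losses, an online learner loses almost nothing by not knowing the norm of the comparator or the scale of the features. We ask what it loses by knowing nothing about the features. The benchmark is an oracle that receives the comparator norm and the entire feature sequence in advance, and then plays minimax optimally for that sequence. For Gaussian regression under log loss, in any Banach space with UMD constant $\beta$, we construct a scale-free learner whose regret on every sequence is at most $O(\beta)$ times the oracle's minimax regret, plus a doubly logarithmic term. For logistic and least-squares regression the same holds with one extra factor, logarithmic in the size of the comparator's predictions. Neither factor depends on the horizon. This covers Sobolev, Besov, $\ell_p$ and Schatten norms, and the $\ell_1$ and nuclear norms with $\beta=O(\ln d)$. We also show that a one-sided form of the UMD condition is necessary, and that the extra factor cannot be removed for least squares.

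## 1 Introduction

An online learner must be tuned before it has seen its data. In online regression it observes a feature $x_t$, predicts the response $y_t$, and is compared with the predictions $\langle\theta,x_t\rangle$ of a fixed $\theta$ in a normed space. The best tuning depends on $\|\theta\|$ and on features that have not yet arrived.

Scale-free methods remove part of this dependence. Following Kempka et al. (2019) and Mhammedi and Koolen (2020), Mayo et al. (2022) showed that the worst-case rates for log loss, logistic loss and square loss can be attained without knowing $\|\theta\|$ or $X_T=\max_{t\le T}\|x_t\|_*$. But $X_T$ is a coarse summary of the *design* $\mathbf x=(x_1,\dots,x_T)$. Features may be strongly correlated, have a few dominant factors, or lie near a manifold, and the achievable regret is then much smaller.

A benchmark that accounts for all such structure is the minimax regret $V(\mathbf x,U)$ of a learner that is told $\mathbf x$ and a bound $U\ge\|\theta\|$ in advance (Bartlett et al., 2015; Mourtada, 2023; Qian et al., 2024). This leads to the following question.

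> *Can a learner that knows neither the comparator norm nor the design match $V(\mathbf x,\|\theta\|)$ on every sequence?*

Two cases are understood. For Hilbert norms, ridge-type methods have log-determinant bounds that depend on the realised design (Vovk, 2001; Azoury and Warmuth, 2001; Gammerman et al., 2004; Kakade et al., 2005). These rest on Gaussian integrals that have no counterpart for other norms.

For Lipschitz losses without curvature, the benchmark is the empirical Rademacher complexity. Foster, Rakhlin and Sridharan (2017) showed that attaining it is tied to the UMD property (unconditionality of martingale differences). Theirs is the closest earlier work, and the idea that UMD is the relevant hypothesis comes from it. It leaves curved losses open: for these, the Rademacher complexity can be of order $\sqrt T$ while $V$ is of order $\ln T$.

For curved losses and general classes, the online and known-design rates are described by two different families of complexities, sequential and classical (Rakhlin and Sridharan, 2014; Jia et al., 2025). These can be far apart.

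We answer the question positively in every UMD space. Table 1 summarises the results. To our knowledge they are new already for $\ell_p$ norms with $p\ne2$.

| Loss | Earlier design-adaptive rates | Ratio to $V(\mathbf x,\lVert\theta\rVert)$, any UMD norm |
|---|---|---|
| Gaussian log loss | Hilbert norms | $O(\beta)$, Thm. 3 |
| Logistic | Hilbert norms | $O(\beta\ln(e+\lVert\theta\rVert X_T))$, Thm. 5 |
| Square | Hilbert norms | $O(\beta\ln(e+\lVert\theta\rVert X_T/Y_T))$, Thm. 6 |

*Table 1: The price of not knowing the design. Here $\beta$ is the UMD constant and $Y_T=\max_{t\le T}|y_t|$. The learners are scale-free and do not know $T$ or $\|\theta\|$. An additive doubly logarithmic term is omitted.*

**Approach.** In the dual game, the comparator chosen in hindsight is the endpoint of a martingale with increments $h_j$. The regret is controlled by the matrix $A_{ij}=\langle h_j,x_i\rangle$. The adversary gains its trace, and curvature charges it for the entries on and above the diagonal. The entries below the diagonal are not charged, because later features may depend on earlier increments. This is the obstacle to comparing the online game with a fixed design.

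We show that the trace minus the triangular penalty is at most a function of the singular values of $A$, which do not depend on the order of time. The UMD property then turns the martingale into a Gaussian prior for the realised design, and such a prior is equally hard for the oracle. A black-box reduction transfers the result from Gaussian log loss to every convex, Lipschitz and mixable loss. We study achievable rates and make no claims about running time.

**Outline.** Section 2 treats log loss and logistic regression. Section 3 treats least squares, gives examples, and shows what cannot be improved. The longer proofs are in the appendices.

**Setting and Preliminaries.** Comparators lie in a real Banach space $\mathcal B$ and features in its dual, whose norm is $\|\cdot\|_*$. The regret $R_T(\theta)$ is the learner's cumulative loss minus that of the predictions $z_t=\langle\theta,x_t\rangle$. We consider three losses.

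- *Gaussian log loss.* Here $y_t\in\mathbb R$. The learner issues a density $q_t$ and loses $-\ln q_t(y_t)$. The comparator loses $-\ln\varphi(y_t-z_t)$, where $\varphi$ is the standard normal density.
- *Logistic loss.* Here $\ell(z,y)=\ln(1+e^{-yz})$ with $y\in\{-1,1\}$.
- *Square loss.* Here $\ell(z,y)=(z-y)^2/2$.

The known-design minimax regrets against $\{\|\theta\|\le U\}$ are $V_{\rm gauss}(\mathbf x,U)$, $V_{\rm logit}(\mathbf x,U)$ and, for responses in $[-Y,Y]$,
$$V_{\rm sq}(\mathbf x,U,Y)=Y^2\,V_{\rm sq}(\mathbf x,U/Y,1).$$
A learner is *scale-free* if multiplying all features by a positive constant leaves its predictions unchanged. For the square loss, its predictions must also scale linearly with the responses.

The *UMD constant* $\beta\ge1$ of $\mathcal B$ is the smallest number such that
$$\mathbb E\Big\|\sum_i\epsilon_id_i\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_id_i\Big\|^2$$
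for all finite martingale difference sequences $(d_i)$ in $\mathcal B$ and all signs $\epsilon_i$. It equals $1$ for Hilbert spaces. It is $O(\max\{p,p/(p-1)\})$ for $L_p$ and the Schatten $p$-class, and it is finite for Sobolev and Besov spaces with integrability indices in $(1,\infty)$ (Hytönen et al., 2016; Randrianantoanina, 2002). Comparison with a nearby $p$-norm gives $\beta=O(\ln 2d)$ for the $\ell_1$, $\ell_\infty$, nuclear and operator norms in dimension $d$. We assume $\beta<\infty$ except in Section 3.3.

Throughout, $C$ is a universal constant that may change between occurrences, and $g$ is a standard Gaussian vector. For a linear map $H:\mathbb R^n\to\mathcal B$, let $\|H\|_\gamma=(\mathbb E\|Hg\|^2)^{1/2}$. By Jensen's inequality, $\|HQ\|_\gamma\le\|H\|_\gamma$ for every Euclidean contraction $Q$.

We also regard $\mathbf x$ as the map $\theta\mapsto(\langle\theta,x_t\rangle)_{t\le T}$, so that $\mathbf xH$ is a $T\times n$ matrix. Writing $s_1\ge s_2\ge\cdots$ for singular values, our complexity measure is
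$$\Gamma(\mathbf x,U)=\sup_{n,\ \|H\|_\gamma\le U}\ \sum_i\ln\big(1+s_i(\mathbf xH)\big).$$
It has three elementary properties.

- **(G1)** It is nondecreasing in $U$, and $\Gamma(\mathbf x,cU)\le c\,\Gamma(\mathbf x,U)$ for $c\ge1$.
- **(G2)** Deleting features cannot increase it, and inserting zero features does not change it. Repeating every feature twice is the same as multiplying $U$ by $\sqrt2$.
- **(G3)** $\ln(1+UX_T)\le\Gamma(\mathbf x,U)\le UTX_T$.

For the lower bound in (G3), take $n=1$. For the upper bound, the sum of the singular values is at most the sum of the row norms.

Finally, let $t^*$ be the first round with a nonzero feature, and put
$$\Lambda_T=\ln\ln\big(16\beta TX_T/X_{t^*}\big).$$
Before round $t^*$ all our learners predict as $\theta=0$ does and incur no regret, so we assume $T\ge t^*$.

## 2 Logarithmic Loss and Logistic Regression

### 2.1 Normal Location Family with Features

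Our central result assumes that the radius is known and that nothing else is.

**Theorem 1 (Unknown Design).** *For every $U>0$ there is a learner for the Gaussian log loss such that, for all $T$ and all data sequences,*
$$R_T(\theta)\le24\,\Gamma(\mathbf x,\beta U)\qquad\text{for all }\|\theta\|\le U.$$

The proof is in Appendix A. The same quantity bounds the oracle's regret from below. We state this for all three losses, since the proof in Appendix B is shared.

**Theorem 2 (Known Design, Lower Bound).** *For every design and every $U>0$,*
$$\Gamma(\mathbf x,U)\le C\,V_{\rm gauss}(\mathbf x,U),$$
$$\Gamma(\mathbf x,U)\le C\ln(e+UX_T)\,\min\{V_{\rm logit}(\mathbf x,U),\,V_{\rm sq}(\mathbf x,U,1)\}.$$

The regret in Theorem 1 is therefore at most $C\,V_{\rm gauss}(\mathbf x,\beta U)$, and also at most $C\beta\,V_{\rm gauss}(\mathbf x,U)$. Knowing the whole design in advance is worth only a constant factor.

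To remove $U$, we aggregate over an exponential grid anchored at the first nonzero feature, as Mayo et al. (2022) do.

**Theorem 3 (Scale-Free, Adaptive).** *There is a scale-free learner for the Gaussian log loss such that, for all $T$, all data sequences and all $\theta\in\mathcal B$,*
$$R_T(\theta)\le C\,\Gamma(\mathbf x,\beta\|\theta\|)+C\Lambda_T\le C\beta\,V_{\rm gauss}(\mathbf x,\|\theta\|)+C\Lambda_T .$$

*Proof.* Take the Bayesian mixture of the learners of Theorem 1 with radii $U_k=2^k/X_{t^*}$, $k\in\mathbb Z$, and prior weights proportional to $(2+2|k|)^{-2}$. These numbers sum to less than one, so for $\|\theta\|\le U_k$,
$$R_T(\theta)\le24\,\Gamma(\mathbf x,\beta U_k)+2\ln(2+2|k|).$$
Let $k$ be the smallest integer with $U_k\ge\max\{\|\theta\|,1/(\beta TX_T)\}$. By (G1) and (G3),
$$\Gamma(\mathbf x,\beta U_k)\le2\,\Gamma(\mathbf x,\beta\|\theta\|)+2.$$
If $k\le0$, then $|k|\le\log_2(\beta TX_T/X_{t^*})$. If $k\ge1$, then $2^{k-1}\le\|\theta\|X_T$, so $k\le1+2\Gamma(\mathbf x,\|\theta\|)$ by (G3). This proves the first inequality. The second follows from (G1) and Theorem 2.

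The construction in Appendix A is unchanged when the features are multiplied by a constant and $U$ is divided by it. Hence the mixture is scale-free. ∎

Suppose this learner is run on a subsequence of the rounds, with the same anchor $X_{t^*}$. By (G2), the same choice of $k$ shows that the bound still holds, with its right-hand side evaluated on the full sequence. We use this in Section 3.

### 2.2 Logistic Regression

The curvature of the logistic loss vanishes for large predictions, so a direct comparison with the square loss would cost a large factor. We use a different reduction.

Recall that a loss is *$\eta$-mixable* if, for every distribution $P$ over predictions, some prediction $a$ satisfies $\ell(a,y)\le-\eta^{-1}\ln\mathbb E_{a'\sim P}e^{-\eta\ell(a',y)}$ for all $y$. Write $\mathbf x^{(2)}=(x_1,x_1,\dots,x_T,x_T)$.

**Lemma 4 (Transfer).** *Let $\ell(z,y)\ge0$ be $\eta$-mixable, and convex and $L$-Lipschitz in $z\in\mathbb R$. Let $\Theta\subseteq\mathcal B$ contain $0$. Suppose a learner for the Gaussian log loss has regret at most $B(\theta,\mathbf x)<\infty$ for all $\theta\in\Theta$, all finite designs and all responses. Then there is a learner for $\ell$ with*
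$$R_T(\theta)\le\frac{B(\theta,\mathbf x)}{\eta}+\sqrt{\frac\pi2}\,L\,B(\theta,\mathbf x^{(2)})\qquad\text{for all }\theta\in\Theta.$$
*It is scale-free if the given learner is.*

The proof, in Appendix C, uses the Gaussian learner twice. One copy defines a prior over noisy guesses of the comparator's predictions. A second copy turns those guesses into predictions with small linearised regret.

The logistic loss has $\eta=L=1$. Lemma 4, (G1), (G2) and Theorems 2 and 3 therefore give the following.

**Theorem 5 (Scale-Free, Adaptive).** *There is a scale-free learner for the logistic loss such that, for all $T$, all data sequences and all $\theta\in\mathcal B$,*
$$R_T(\theta)\le C\,\Gamma(\mathbf x,\beta\|\theta\|)+C\Lambda_T\le C\beta\ln(e+\|\theta\|X_T)\,V_{\rm logit}(\mathbf x,\|\theta\|)+C\Lambda_T .$$

## 3 Square Loss and Least-Squares Regression

### 3.1 Unknown Design, Norm and Response Range

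For the square loss the learner must also adapt to $Y_T$.

**Theorem 6 (Scale-Free, Adaptive).** *There is a scale-free learner for the square loss such that, for all $T$, all data sequences with $Y_T>0$ and all $\theta\in\mathcal B$,*
$$\begin{aligned}R_T(\theta)&\le CY_T^2\,\Gamma\big(\mathbf x,\beta\|\theta\|/Y_T\big)+CY_T^2\Lambda_T\\&\le C\beta\ln\Big(e+\frac{\|\theta\|X_T}{Y_T}\Big)V_{\rm sq}(\mathbf x,\|\theta\|,Y_T)+CY_T^2\Lambda_T .\end{aligned}$$

*Proof.* First suppose $|y_t|\le1$. Let $\tilde\ell(z,y)$ equal $(z-y)^2/2$ when $|z-y|\le2$, and $2|z-y|-2$ otherwise. This loss is convex, $2$-Lipschitz and at most the square loss. It is also at least the square loss of $z$ clipped to $[-1,1]$.

The square loss is $1$-mixable on $[-1,1]$ (Vovk, 2001). Hence $\tilde\ell$ is $1$-mixable with predictions in $[-1,1]$, where the two losses agree. Lemma 4 and Theorem 3 give a learner with predictions in $[-1,1]$ and square-loss regret at most $C\Gamma(\mathbf x,\beta\|\theta\|)+C\Lambda_T$.

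In general, keep a guess $Y$, initially $0$, and predict $0$ while $Y=0$. Otherwise run the learner above on $y_t/Y$ and multiply its predictions by $Y$. After a round with $|y_t|>Y$, set $Y=2|y_t|$ and restart, keeping the anchor $X_{t^*}$.

A round that triggers a restart costs at most $2y_t^2$, and these costs sum to at most $3Y_T^2$. Every guess satisfies $Y\le2Y_T$. By (G1), the other rounds played with a guess $Y>0$ contribute at most
$$CY^2\big(\Gamma(\mathbf x,\beta\|\theta\|/Y)+\Lambda_T\big)\le 2CYY_T\big(\Gamma(\mathbf x,\beta\|\theta\|/Y_T)+\Lambda_T\big).$$
The guesses sum to at most $4Y_T$, which proves the first inequality. The second follows from (G1) and Theorem 2. ∎

### 3.2 Examples

**Hilbert Norms.** Here $\|H\|_\gamma$ is the Hilbert–Schmidt norm. If $\lambda_i$ are the eigenvalues of the kernel matrix, Horn's inequality for the singular values of a product gives
$$\Gamma(\mathbf x,U)=\max\Big\{\sum_i\ln\big(1+u_i\sqrt{\lambda_i}\big):u_i\ge0,\ \sum_iu_i^2\le U^2\Big\}.$$
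Thus $\Gamma$ extends the familiar log-determinant complexity to other norms.

**Approximately Low-Rank Designs.** For a general norm, define
$$G_k(\mathbf x)=\inf\Big(\mathbb E\Big\|\sum_tg_t(x_t-l_t)\Big\|_*^2\Big)^{1/2},$$
where the infimum is over $l_1,\dots,l_T$ that span at most $k$ dimensions. Such approximation numbers are classical in convex geometry (Pisier, 1989).

**Corollary 7.** *The learner of Theorem 6 satisfies*
$$R_T(\theta)\le C\min_{k\ge0}\Big\{kY_T^2\ln\Big(1+\frac{\beta\|\theta\|X_T\sqrt T}{Y_T}\Big)+\beta Y_T\|\theta\|\,G_k(\mathbf x)\Big\}+CY_T^2\Lambda_T .$$
*The learners of Theorems 3 and 5 satisfy the same bound with $Y_T$ replaced by $1$.*

*Proof.* Let $\|H\|_\gamma\le U$ and $r_t=x_t-l_t$. The first $k$ singular values of $\mathbf xH$ are at most $UX_T\sqrt T$. The others satisfy $s_{k+i}(\mathbf xH)\le s_i(\mathbf rH)$. For a suitable contraction $Q$,
$$\sum_is_i(\mathbf rH)=\operatorname{tr}(\mathbf rHQ)=\mathbb E\Big\langle HQg,\sum_tg_tr_t\Big\rangle\le U\Big(\mathbb E\Big\|\sum_tg_tr_t\Big\|_*^2\Big)^{1/2}.$$
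Hence $\Gamma(\mathbf x,U)\le k\ln(1+UX_T\sqrt T)+UG_k(\mathbf x)$. ∎

Taking $k=0$ gives a bound of the type in Foster et al. (2017), and taking $k=\dim\mathcal B$ gives the parametric rate. In between, the decomposition is chosen in hindsight.

For example, let $\mathcal B=\ell_1^d$. Suppose the $T\times d$ feature matrix is entrywise within $\varepsilon$ of some matrix of rank $k$. Then $G_k\le C\varepsilon\sqrt{T\ln 2d}$. Up to logarithms the regret is $kY_T^2+\varepsilon Y_T\|\theta\|_1\sqrt T$, with no knowledge of $k$, $\varepsilon$ or the factors.

**Sobolev and Besov Spaces.** Let $\mathcal B$ be $W^{s,p}([0,1]^d)$ or $B^s_{p,q}([0,1]^d)$, with $1<p,q<\infty$ and $s>d/p$. The features are point evaluations, which are uniformly bounded functionals. For fixed $\|\theta\|$ and $Y_T$, Theorems 5 and 6 match the known-design minimax regret up to a constant factor and the term $\Lambda_T$. This holds on every input sequence, including inputs that concentrate on an unknown lower-dimensional set.

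### 3.3 Lower Bounds

The next result shows that a hypothesis of UMD type is needed, and that the dependence on $\beta$ in Theorem 1 has the right order. It also shows that the logarithmic factor in Theorem 6 is nearly tight. The proof is in Appendix D.

**Proposition 8.**

*(a) Let $\mathcal B$ be any Banach space. Suppose that for every $U>0$ some learner has regret at most $\kappa V_{\rm gauss}(\mathbf x,U)$ against the ball of radius $U$, on all sequences. Then*
$$\mathbb E\Big\|\sum_tg_tx_t\Big\|_*\le\kappa\,\mathbb E\Big\|\sum_tg'_tx_t\Big\|_*$$
*for all finitely valued Borel maps $x_t=x_t(g_1,\dots,g_{t-1})$, where $g'$ is an independent copy of $g$.*

*(b) For every $K$ there is a $c>0$ with the following property. For $d=2^T$, no learner has regret at most $KV_{\rm gauss}(\mathbf x,c\ln d)$ against the unit ball of $\ell_1^d$ on all sequences.*

*(c) For least squares in the Euclidean plane with responses in $[-1,1]$, every learner has regret at least $4T/9$ on some sequence, against some $\theta$ with $\|\theta\|X_T\le2\cdot4^T$.*

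Part (a) adapts an observation of Foster et al. (2017). Its conclusion is a one-sided, first-moment form of the decoupling inequalities by which Garling (1986) characterised UMD spaces. In part (b), recall that $\beta=O(\ln d)$.

In part (c), the known-design regret is $O(\ln T)$ for every radius (Gaillard et al., 2019). The factor $\ln(e+\|\theta\|X_T/Y_T)$ in Theorem 6 is therefore optimal up to its own logarithm.

## 4 Discussion, Conclusions and Future Work

For curved losses and UMD norms, a single learner adapts to the comparator norm and to the entire design. Whatever structure in the features helps a learner that sees them in advance can also be exploited online.

Several questions remain. Our sufficient condition and the necessary condition of Proposition 8(a) differ, so we do not have an exact characterisation of the norms for which adaptation is free. The learners come from a minimax recursion, and efficient versions for $\ell_p$ and Schatten norms would be valuable. We have not treated the hinge loss, which is not mixable, or multiclass logistic regression.

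## References

- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- P. Bartlett, W. Koolen, A. Malek, E. Takimoto and M. Warmuth. Minimax fixed-design linear regression. *COLT*, 2015.
- M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 1998.
- D. J. Foster, A. Rakhlin and K. Sridharan. ZigZag: A new approach to adaptive online learning. *COLT*, 2017.
- P. Gaillard, S. Gerchinovitz, M. Huard and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*, 2019.
- A. Gammerman, Y. Kalnishkan and V. Vovk. On-line prediction with kernels and the complexity approximation principle. *UAI*, 2004.
- D. J. H. Garling. Brownian motion and UMD-spaces. In *Probability and Banach Spaces*, Lecture Notes in Mathematics 1221, 1986.
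- T. Hytönen, J. van Neerven, M. Veraar and L. Weis. *Analysis in Banach Spaces, Volume I*. Springer, 2016.
- Z. Jia, Y. Polyanskiy and A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618, 2025.
- S. Kakade, M. Seeger and D. P. Foster. Worst-case bounds for Gaussian process models. *NeurIPS*, 2005.
- M. Kempka, W. Kotłowski and M. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. *ICML*, 2019.
- Z. Liu, I. Attias and D. Roy. Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. *NeurIPS*, 2024.
- J. Mayo, H. Hadiji and T. van Erven. Scale-free unconstrained online learning for curved losses. *COLT*, 2022.
- Z. Mhammedi and W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
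- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- G. Pisier. Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific Journal of Mathematics*, 1992.
- J. Qian, A. Rakhlin and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.
- A. Rakhlin and K. Sridharan. Online non-parametric regression. *COLT*, 2014.
- N. Randrianantoanina. Non-commutative martingale transforms. *Journal of Functional Analysis*, 2002.
- Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

## Appendix A. Proof of Theorem 1

### A.1 A Triangular Trace Inequality

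The following lemma removes the order of time. Splitting a matrix with the help of a triangular factor is in the spirit of Pisier (1992).

**Lemma 9.** *Every real $n\times n$ matrix $A$ satisfies*
$$\operatorname{tr}A-\frac14\sum_iA_{ii}^2-\frac12\sum_{i<j}A_{ij}^2\le2\sum_i\ln\big(1+s_i(A)\big).$$

*Proof.* Let $M$ be the inverse of the lower triangular Cholesky factor of $I+AA^\top$. Then $M$ is lower triangular and $M^\top M=(I+AA^\top)^{-1}$. In particular $0<M_{ii}\le1$. We have
$$\operatorname{tr}A=\operatorname{tr}(MA)+\sum_i(1-M_{ii})A_{ii}-\sum_{i<j}M_{ji}A_{ij}.$$
Completing squares, the left-hand side of the lemma is at most
$$\operatorname{tr}(MA)+\sum_i(1-M_{ii})^2+\frac12\sum_{i<j}M_{ji}^2 .$$
For $m\in(0,1]$ we have $-\ln m\ge(1-m)+(1-m)^2/2$, and therefore $(1-m)^2\le(m^2-1)/2-\ln m$. The last display is thus at most
$$\operatorname{tr}(MA)+\frac12\big(\operatorname{tr}M^\top M-n\big)-\ln\det M. \tag{1}$$

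Write $s_i=s_i(A)$ and $u_i=s_i/\sqrt{1+s_i^2}$. The singular values of $MA$ are the $u_i$, so $\operatorname{tr}(MA)\le\sum_iu_i$. Moreover,
$$\operatorname{tr}M^\top M-n=-\sum_iu_i^2,\qquad-\ln\det M=\frac12\sum_i\ln(1+s_i^2).$$
Finally, $u_i-u_i^2/2\le\ln(1+u_i)\le\ln(1+s_i)$ and $\frac12\ln(1+s_i^2)\le\ln(1+s_i)$. Substituting in (1) proves the lemma. ∎

### A.2 Adaptively Chosen Features

**Lemma 10.** *Let $\Theta$ be a finite subset of $\{\|\theta\|\le U\}$ that contains $0$. For $t\le T$, let $x_t=x_t(y_1,\dots,y_{t-1})$ be finitely valued Borel maps. Suppose that $\Gamma(\mathbf x(y),\beta U)\le b$ for every $y\in\mathbb R^T$, and put*
$$f(y)=\max_{\theta\in\Theta}\sum_{t=1}^T\Big(y_t\langle\theta,x_t\rangle-\frac12\langle\theta,x_t\rangle^2\Big).$$
*Then $\ln\mathbb Ee^{f(g)}\le6b$.*

*Proof.* **Variational form.** Let $W$ be a Brownian motion on $[0,T]$, with augmented filtration $(\mathcal F_u)$. Boué and Dupuis (1998) proved that every bounded Borel functional $F$ of the path satisfies
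$$\ln\mathbb Ee^{F(W)}=\sup_v\ \mathbb E\Big[F\Big(W+\int_0^\cdot v_u\,du\Big)-\frac12\int_0^Tv_u^2\,du\Big].$$
The supremum is over progressively measurable $v$ with $\mathbb E\int_0^Tv_u^2\,du<\infty$.

Since $f\ge0$, we may apply this to truncations of $f$, evaluated at the unit increments of the path, and use monotone convergence. It then suffices to show, for each such $v$, that
$$\mathbb E\Big[f(y)-\frac12\int_0^Tv_u^2\,du\Big]\le6b,\qquad\text{where }y_t=W_t-W_{t-1}+\int_{t-1}^tv_u\,du. \tag{2}$$

Put $x(u)=x_t$ for $u\in(t-1,t]$, which is $\mathcal F_{t-1}$-measurable. Let $\theta$ be a measurable maximiser in $f(y)$. The random variable in (2) equals
$$\sum_t\langle\theta,x_t\rangle(W_t-W_{t-1})-\frac12\int_0^T\big(\langle\theta,x(u)\rangle-v_u\big)^2du .$$

**Martingale representation.** Write $\theta=\mathbb E\theta+\int_0^Th_u\,dW_u$, where $h$ is adapted, square integrable and takes values in the finite-dimensional span of $\Theta$. By the Itô isometry,
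$$\mathbb E\sum_t\langle\theta,x_t\rangle(W_t-W_{t-1})=\mathbb E\int_0^T\langle h_u,x(u)\rangle\,du .$$
Since $v_u$ and $x(u)$ are $\mathcal F_u$-measurable, the mean squared error is at least the expected conditional variance:
$$\mathbb E\big(\langle\theta,x(u)\rangle-v_u\big)^2\ge\mathbb E\big\langle\theta-\mathbb E[\theta\mid\mathcal F_u],x(u)\big\rangle^2=\mathbb E\int_u^T\langle h_s,x(u)\rangle^2ds .$$
The left-hand side of (2) is therefore at most
$$J(h)=\mathbb E\Big[\int_0^T\langle h_u,x(u)\rangle\,du-\frac12\iint_{u<s}\langle h_s,x(u)\rangle^2\,ds\,du\Big].$$

Keep the process $x(\cdot)$ fixed. We claim that every adapted, square-integrable $h$ with values in the span of $\Theta$ satisfies
$$J(h)\le2b\bigg(1+\frac1U\Big(\mathbb E\Big\|\int_0^Th_u\,dW_u\Big\|^2\Big)^{1/2}\bigg). \tag{3}$$
This implies (2), because $\|\theta-\mathbb E\theta\|\le2U$.

Both sides of (3) are continuous in $h$ for the $L^2$ norm, and adapted step processes on uniform grids are dense. We may thus assume that $[0,T]$ is divided into $n=NT$ cells of length $1/N$. On cell $j$, the process $h$ takes a value $h_j$ that is measurable at the left endpoint of the cell.

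**Removing the order of time.** Let $x^{(i)}$ be the feature on cell $i$. Define a random matrix $A$ and a random map $H:\mathbb R^n\to\mathcal B$ by
$$A_{ij}=\langle h_j,x^{(i)}\rangle/N,\qquad He_j=h_j/\sqrt N .$$
The expression inside the expectation in $J(h)$ is exactly the left-hand side of Lemma 9. The matrix $A$ consists of $N$ copies of each row of $\mathbf xH$, divided by $\sqrt N$. Hence $A$ and $\mathbf xH$ have the same nonzero singular values. By Lemma 9 and (G1),
$$J(h)\le2\,\mathbb E\,\Gamma(\mathbf x,\|H\|_\gamma)\le2b\Big(1+\frac{\mathbb E\|H\|_\gamma}{\beta U}\Big). \tag{4}$$

**Decoupling.** This step is the argument of Garling (1986). Let $\xi_j$ be $\sqrt N$ times the increment of $W$ on cell $j$, and let $g\in\mathbb R^n$ be independent of $W$. The variables $\xi_j+g_j$ and $\xi_j-g_j$ are centred, independent of each other, and independent of the past. Therefore
$$\tfrac12(\xi_1+g_1)He_1,\quad\tfrac12(\xi_1-g_1)He_1,\quad\tfrac12(\xi_2+g_2)He_2,\quad\tfrac12(\xi_2-g_2)He_2,\ \dots$$
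is a martingale difference sequence. Its sum is $H\xi=\int_0^Th_u\,dW_u$, and its alternating sum is $Hg$. The UMD inequality gives
$$\mathbb E\|H\|_\gamma^2=\mathbb E\|Hg\|^2\le\beta^2\,\mathbb E\Big\|\int_0^Th_u\,dW_u\Big\|^2 .$$
Together with (4), this proves (3). ∎

### A.3 The Learner

Fix a budget $b>0$, and call a design *allowed* if $\Gamma(\mathbf x,\beta U)\le b$. We use normalised maximum likelihood (Shtarkov, 1987), in its contextual form (Liu et al., 2024), restricted to allowed designs.

**Lemma 11.** *There is a learner with regret at most $6b$ against $\{\|\theta\|\le U\}$ on every finite sequence whose design is allowed.*

*Proof.* For a history $\mathcal S=((x_s,y_s))_{s\le t}$ with allowed design, define
$$Z_0(\mathcal S)=\sup_{\|\theta\|\le U}\exp\sum_{s\le t}\Big(y_s\langle\theta,x_s\rangle-\frac12\langle\theta,x_s\rangle^2\Big),\qquad Z_{n+1}(\mathcal S)=\sup_x\mathbb E\,Z_n\big(\mathcal S,(x,g_1)\big).$$
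The second supremum is over those $x$ that keep the design allowed. The choice $x=0$ shows that $Z_n$ is nondecreasing in $n$. Let $Z\ge1$ be its limit. By monotone convergence,
$$\mathbb E\,Z\big(\mathcal S,(x,g_1)\big)\le Z(\mathcal S)\qquad\text{for every such }x. \tag{5}$$

Changing $y_s$ by $\delta$ changes $Z_0$ by a factor of at most $e^{U\|x_s\|_*|\delta|}$. The same then holds for all $Z_n$ and for $Z$. For a fixed design, each of these functions is therefore either continuous in the responses or identically infinite.

We next show that $Z(\emptyset)\le e^{6b}$. Restrict all suprema in the recursion to finite sets of comparators and features, each containing $0$. The restricted value of $Z_T(\emptyset)$ is attained by finitely valued Borel maps $x_t(y_1,\dots,y_{t-1})$. By Lemma 10 it is at most $e^{6b}$.

The restricted functions are continuous in the responses and increase with the finite sets. For an upward directed family of nonnegative continuous functions on $\mathbb R$, the supremum commutes with integration, by the Lindelöf property and monotone convergence. By induction on $n$, each $Z_n$ is therefore the supremum of its restricted versions. Hence $Z(\emptyset)\le e^{6b}$, and (5) shows that $Z$ is finite on all allowed histories.

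The learner predicts
$$q_t(y)=\varphi(y)\,\frac{Z(\mathcal S_{t-1},(x_t,y))}{\mathbb E\,Z(\mathcal S_{t-1},(x_t,g_1))}.$$
By (5) and telescoping,
$$\prod_{t\le T}\frac{q_t(y_t)}{\varphi(y_t)}\ge\frac{Z(\mathcal S_T)}{Z(\emptyset)}\ge e^{-6b}Z_0(\mathcal S_T)=e^{-6b}\sup_{\|\theta\|\le U}\prod_{t\le T}\frac{\varphi(y_t-\langle\theta,x_t\rangle)}{\varphi(y_t)}.$$
Taking logarithms proves the lemma. ∎

*Proof of Theorem 1.* Start with $b=0$, and predict $\varphi$ while all features are zero. On seeing $x_t$, compute $\Gamma_t=\Gamma((x_1,\dots,x_t),\beta U)$. If $\Gamma_t>b$, set $b=2\Gamma_t$ and start a fresh learner from Lemma 11 in round $t$.

By (G2), each of these learners sees an allowed design. The budgets at least double and the last is at most $2\Gamma_T$, so they sum to at most $4\Gamma_T$. The total regret is at most $24\Gamma_T$. ∎

## Appendix B. Proof of Theorem 2

Let $V$ be any of the three known-design values, with $Y=1$ for the square loss. Fix $H$ with $\|H\|_\gamma\le U$. Write $s_i=s_i(\mathbf xH)$ and $D=\sum_i\min\{1,s_i\}$. We repeatedly use that $V$ is at least the best expected regret under any distribution of the responses.

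**Small singular values.** We first show that
$$D\le32V. \tag{6}$$
Let $\xi\in\mathbb R^T$ be a vector of independent standard Gaussians or of independent uniform signs, and put
$$O(U)=\mathbb E\sup_{\|\theta\|\le U}\Big(\langle\xi,\mathbf x\theta\rangle-\frac12\|\mathbf x\theta\|_2^2\Big).$$
With responses $\xi$, no learner beats the comparator $0$ in expectation. Gaussian $\xi$ gives $V_{\rm gauss}\ge O(U)$, and signs give $V_{\rm sq}\ge O(U)$. Since $\ln(1+e^{-yz})\le\ln2-yz/2+z^2/8$, signs also give $V_{\rm logit}\ge O(U/2)$.

By the singular value decomposition, there is a contraction $Q$ such that $P=\mathbf xHQ$ is symmetric positive semidefinite, with nonzero eigenvalues $\min\{1,s_i\}$. Thus $\operatorname{tr}P=D$ and $\operatorname{tr}P^2\le D$.

For either choice of $\xi$ we have $\mathbb E\|HQ\xi\|^2\le\pi U^2/2$. For signs, this follows from Jensen's inequality, by conditioning $g$ on the signs of its coordinates. The event $E=\{\|HQ\xi\|\le8U\}$ therefore fails with probability at most $1/40$. Also,
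$$\mathbb E\langle\xi,P\xi\rangle^2\le(\operatorname{tr}P)^2+2\operatorname{tr}P^2\le3D^2.$$
Take $\theta=\frac18HQ\xi\,\mathbf 1_E$. By Cauchy–Schwarz,
$$O(U)\ge\frac18\big(1-\sqrt{3/40}\big)D-\frac{D}{128}\ge\frac D{16}.$$
Applying this to $H/2$ gives $O(U/2)\ge D/32$, which proves (6).

**Large singular values.** For the logistic and square losses, assume for now that $UX_T\le1/2$. Let $k$ be the number of $s_i$ that are at least $1$, and suppose $k\ge1$. Let $H_k$ be the restriction of $H$ to the first $k$ right singular vectors of $\mathbf xH$.

Draw $\theta=H_kg/2$ conditionally on $\|\theta\|\le U$, an event of probability at least $3/4$. Then $z=\mathbf x\theta$ lies in a $k$-dimensional subspace $\mathcal V$, where its density is at most $\frac43(2\pi)^{-k/2}\prod_{i\le k}(2/s_i)$. Its differential entropy on $\mathcal V$ therefore satisfies
$$\mathsf h(z)\ge\sum_{i\le k}\ln\frac{s_i}2+\frac k2\ln(2\pi)-\ln\frac43 .$$

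Given $z$, draw independent responses as follows. For the two log losses, use the model with parameter $z_t$. For the square loss, use a sign with mean $z_t$.

For the log losses, the expected regret against $\theta$ is at least the mutual information $I$ between $z$ and $y$. For the square loss it is at least $\frac12\sum_t\mathbb E(z_t-\bar z_t)^2$, where $\bar z_t=\mathbb E[z_t\mid y_1,\dots,y_{t-1}]$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$I\le\sum_t\mathbb E\frac{(z_t-\bar z_t)^2}{1-\bar z_t^2}\le\frac43\sum_t\mathbb E(z_t-\bar z_t)^2.$$
In all three cases, then, $V\ge3I/8$.

To bound $I$ from below, let $\hat z$ minimise the cumulative loss over $\mathcal V$ in the Gaussian case, and over $\mathcal V\cap[-\frac12,\frac12]^T$ otherwise. The cumulative loss is $\frac15$-strongly convex on this set. Given $z$, its gradient $\nabla$ at $z$ has independent centred coordinates of variance at most one.

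First-order optimality gives $\|\hat z-z\|_2\le5\|\Pi_{\mathcal V}\nabla\|_2$, where $\Pi_{\mathcal V}$ is the orthogonal projection. Hence $\mathbb E\|\hat z-z\|_2^2\le25k$. Gaussians maximise entropy under a second moment constraint, so $\mathsf h(z\mid y)\le\frac k2\ln(50\pi e)$. Therefore
$$I=\mathsf h(z)-\mathsf h(z\mid y)\ge\sum_{i\le k}\ln s_i-4k .$$
Since $k\le D$, we conclude from (6) that
$$\sum_i\ln(1+s_i)\le\sum_{i\le k}\ln s_i+D\le\frac83V+5D\le CV .$$
If $k=0$, the same conclusion follows directly from (6). Thus $\Gamma(\mathbf x,U)\le CV$ holds for the Gaussian loss, and for the other two losses when $UX_T\le1/2$.

**Larger radii.** Let $c=\max\{1,2UX_T\}$. For $s\ge0$ we have $(1+s)/(1+s/c)\le\min\{1+s,c\}$. Hence
$$\ln(1+s)\le\ln(1+s/c)+\min\{1,s\}\max\{1,\ln c\}.$$
Sum this over the $s_i$. The first terms add up to at most $\Gamma(\mathbf x,U/c)$. This is at most $CV$, by the previous case and monotonicity of the minimax regret in the radius. By (6), the second terms add up to at most $32V\max\{1,\ln c\}$. Taking the supremum over $H$ completes the proof. ∎

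## Appendix C. Proof of Lemma 4

Let $q$ be the given Gaussian learner. Its guarantee against $\theta=0$ shows that each of its predictive densities is at least a positive multiple of $\varphi$. Let $\Phi$ be the standard normal distribution function, and let $c_0=\sqrt{2/\pi}$.

**An expert.** We describe a randomised expert that receives a number $w_t$ in each round. It runs its own copy of $q$ on $\mathbf x^{(2)}$, taking the following steps in round $t$.

1. Present $x_t$ and obtain a density $q'$ with distribution function $F$. Give $q$ the response $w_t$, and set $m_t=w_t-\Phi^{-1}(F(w_t))$.
2. Present $x_t$ again and obtain a density $q''$. Let $\lambda(u)=\ln(\varphi(u)/q''(m_t+u))$ and $\lambda_\pm=\mathbb E\,\lambda(\pm|g_1|)$. Predict
$$a'_t=m_t-\frac{\lambda_+-\lambda_-}{2c_0}.$$
3. After seeing $y_t$, let $d_t$ be the right derivative of $\ell(\cdot,y_t)$ at $a'_t$. Draw a sign $\epsilon_t$ with mean $-d_t/L$ and an independent standard Gaussian $\xi_t$. Give $q$ the response $m_t+\epsilon_t|\xi_t|$.

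The numbers $\lambda_\pm$ are finite. Their average is a Kullback–Leibler divergence, so it is nonnegative.

Fix the data and $\theta$, and write $z_t=\langle\theta,x_t\rangle$. Let $\rho$ be the law under which the $w_t$ are independent with distributions $N(z_t,1)$. We bound from below the expected regret of $q$ in each half of round $t$, under $\rho$.

**First half.** Given the past, the expected regret is $K_t=\mathrm{KL}(N(z_t,1)\,\|\,q')$. The increasing bijection $\Psi=\Phi^{-1}\circ F$ maps $q'$ to $N(0,1)$. So the law $\nu$ of $\Psi(w_t)$ satisfies $\mathrm{KL}(\nu\,\|\,N(0,1))=K_t$.

The pair $(\Psi(w_t),w_t-z_t)$ is the monotone coupling of $\nu$ and $N(0,1)$, which attains the quadratic Wasserstein distance $\mathcal W_2$. Talagrand's (1996) inequality states that $\mathcal W_2^2(\nu,N(0,1))\le2\,\mathrm{KL}(\nu\,\|\,N(0,1))$. Since $z_t-m_t=\Psi(w_t)-(w_t-z_t)$, it gives
$$K_t\ge\tfrac12\,\mathbb E\big[(z_t-m_t)^2\mid\text{past}\big].$$

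**Second half.** The regret equals
$$\lambda(\epsilon_t|\xi_t|)+\epsilon_t|\xi_t|(z_t-m_t)-\tfrac12(z_t-m_t)^2 .$$
Its mean over $\epsilon_t$ and $\xi_t$ is
$$\frac{\lambda_++\lambda_-}2+\frac{c_0}{L}\,d_t(a'_t-z_t)-\frac12(z_t-m_t)^2 .$$

All these regret terms are integrable, by induction over the half-rounds. Indeed, their partial sums are bounded above by the guarantee of $q$. Their negative parts have conditional mean at most $1$ in a first half, and at most $C(1+(z_t-m_t)^2)$ in a second half.

Adding the two halves cancels the quadratic terms. Convexity of $\ell$ then gives
$$\mathbb E_\rho\sum_t\big(\ell(a'_t,y_t)-\ell(z_t,y_t)\big)\le\mathbb E_\rho\sum_td_t(a'_t-z_t)\le\frac L{c_0}B(\theta,\mathbf x^{(2)}). \tag{7}$$

**Aggregation.** The law $\rho$ depends on $\theta$, so the learner uses a prior $\pi$ instead. Under $\pi$, a separate copy of $q$ is run on $\mathbf x$. Each $w_t$ is drawn from its prediction and fed back to it as the response. The expert's internal randomness has the same law as under $\rho$. Then
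$$\mathrm{KL}(\rho\,\|\,\pi)=\mathbb E_\rho\sum_t\ln\frac{\varphi(w_t-z_t)}{q_t(w_t)}\le B(\theta,\mathbf x).$$

The law of $(a'_1,\dots,a'_t)$ under $\pi$ is known in round $t$. The learner reweights it by $\exp(-\eta\sum_{s<t}\ell(a'_s,y_s))$. It then plays the prediction $a_t$ that mixability provides for the resulting law of $a'_t$. Telescoping and the Donsker–Varadhan inequality give
$$\sum_t\ell(a_t,y_t)\le-\frac1\eta\ln\mathbb E_\pi e^{-\eta\sum_t\ell(a'_t,y_t)}\le\mathbb E_\rho\sum_t\ell(a'_t,y_t)+\frac{\mathrm{KL}(\rho\,\|\,\pi)}\eta .$$
Combining this with (7) proves the bound. The features enter only through $q$, so scale-freeness is inherited. ∎

## Appendix D. Proof of Proposition 8

**(a)** Use the features $x_t$ and the responses $y_t=g_t$. No learner beats $\varphi$ in expectation, so the expected regret against the ball is at least
$$U\,\mathbb E\Big\|\sum_tg_tx_t\Big\|_*-\frac{U^2}2\,\mathbb E\sum_t\|x_t\|_*^2 .$$
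Shtarkov's (1987) formula states that
$$V_{\rm gauss}(\mathbf x,U)=\ln\int\sup_{\|\theta\|\le U}\prod_t\varphi(y_t-\langle\theta,x_t\rangle)\,dy. \tag{8}$$
For each of the finitely many possible designs, it gives
$$V_{\rm gauss}(\mathbf x,U)\le\ln\mathbb E_{g'}\,e^{U\|\sum_tg'_tx_t\|_*}=U\,\mathbb E_{g'}\Big\|\sum_tg'_tx_t\Big\|_*+O(U^2).$$
Divide by $U$ and let $U\to0$.

**(b)** Index the $d=2^T$ coordinates by $\sigma\in\{-1,1\}^T$. Use responses $y_t=g_t$, with signs $\epsilon_t$, and features
$$x_t(\sigma)=\sigma_t\,\mathbf 1\{\sigma_s=\epsilon_s\text{ for all }s<t\}.$$
The unit vector of the coordinate $\sigma=\epsilon$ predicts $\epsilon_t$ in every round. The expected regret is therefore at least $T(\sqrt{2/\pi}-1/2)>T/4$.

Now fix any resulting design. For each $\sigma$, the sequence $t\mapsto\epsilon_tx_t(\sigma)$ equals $1$ until the first disagreement between $\sigma$ and $\epsilon$. It equals $-1$ there, and $0$ afterwards. With a zero appended, it has total variation at most $3$.

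So if $\|\theta\|_1\le\tau$, the sequence $(\epsilon_t\langle\theta,x_t\rangle)_t$ is a difference of two nonnegative nonincreasing sequences whose first terms sum to at most $3\tau$. Round both down to multiples of $\delta$. This changes the difference by at most $\delta$ in each coordinate. It leaves at most $\binom{2T+k}{k}$ possibilities, where $k=\lfloor3\tau/\delta\rfloor$.

Since $\int\sup_{|z|\le\delta}\varphi(y-z)\,dy=1+2\delta/\sqrt{2\pi}\le e^\delta$, formula (8) gives
$$V_{\rm gauss}(\mathbf x,\tau)\le\ln\binom{2T+k}{k}+\delta T .$$
For $\tau=\varepsilon T$ and $\delta=\sqrt\varepsilon$, with $\varepsilon\le1/2$, this is at most $CT\sqrt\varepsilon\ln(1/\varepsilon)$. If $\varepsilon$ is small enough in terms of $K$, it is less than $T/(4K)$. As $T=\log_2d$, the claim follows.

**(c)** We use the standard binary search construction. Let the $y_t$ be independent uniform signs, and put
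$$p_t=\sum_{s\le t}4^{-s}y_s,\qquad x_t=4^{t-T}(p_{t-1},1),\qquad\theta=4^T(-1,p_T).$$
Then $\|\theta\|X_T\le2\cdot4^T$, and $\langle\theta,x_t\rangle=4^t(p_T-p_{t-1})$ is within $1/3$ of $y_t$. The comparator loses at most $T/18$, while every learner loses at least $T/2$ in expectation. The expected regret is at least $4T/9$. ∎
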